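# A WORST-CASE OPTIMAL HSS-LIKE ITERATION WITHOUT SHIFTED SOLVES FOR SADDLE POINT PROBLEMS WITH POSITIVE DEFINITE (1,1) BLOCK

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study saddle point systems whose (1,1) block has Hermitian part $H$ and skew-Hermitian part $S$, and whose constraint matrix is $B$. Bounds $0<h_1I\le H\le h_2I$, $\|S\|\le\sigma$ and $0<c_1Q\le BB^*\le c_2Q$ are assumed known. A stationary iteration is constructed whose step uses one product with each of $H,S,B,B^*$, one solve with $Q$, and no other solve. Its error is $O(\rho^k)$, uniformly in the dimension, where

$$\rho=\frac{\chi-1}{\chi+1},\qquad \chi=\frac{\sigma+\sqrt{\sigma^2+h_1h_2}}{h_1}\sqrt{\frac{c_2}{c_1}}.$$

We then prove that this factor is optimal in the worst case over all dimensions. No deterministic or randomized algorithm that accesses $B$ only through products has a smaller factor per product with $B^*$, even if all computations with $H$ and $S$ are free. If instead $B$ is given explicitly and one counts rounds of products and shifted solves with $H$ and $S$, the same iteration with $Q=BB^*$ is again optimal.

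*Mathematics subject classification:* 65F10, 65F08, 65Y20.

*Key words:* Saddle point problem, Hermitian and skew-Hermitian splitting, Inexact Uzawa method, Optimal convergence factor, Lower bound.

## 1. Introduction

This paper concerns the saddle point system

$$\begin{bmatrix}A&B^*\\-B&0\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix},\tag{1.1}$$

in which $B\in\mathbb C^{m\times n}$ has rank $m$ and $A\in\mathbb C^{n\times n}$ has a positive definite Hermitian part $H=(A+A^*)/2$. We write $S=A-H$ and denote the solution by $(x_\star,y_\star)$. Linearized incompressible flow is a standard source of such systems; see [4] for others. Among the available iterations are Uzawa-type methods [5], block factorization methods [3], the generalized SOR (GSOR) method [2] and preconditioned Krylov subspace methods [4].

The Hermitian and skew-Hermitian splitting (HSS) method of Bai, Golub and Ng [1] treats $Ax=f$ by alternating solves with $\alpha I+H$ and $\alpha I+S$. Its convergence bound depends on $H$ alone. Jiang and Cao [11] used the splitting of the (1,1) block to build an iteration for (1.1). Liu, Chen and Song [14] and Yang and Wu [21] combined one HSS sweep with an Uzawa step preconditioned by a Hermitian positive definite matrix $Q$, and Dou, Yang and Wu [9] used a shift-splitting in the same role. The convergence condition in [14] involves the eigenvectors of the iteration matrix and gives no a priori rate. That paper also points out the high cost of the two shifted solves. One would like to know how fast a method of this kind can converge, and how much the shifted solves contribute.

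Related questions have been studied in optimization. For Hermitian $A$, the optimal order of the number of products with $B$ and $B^*$ follows from the work of Salim, Condat, Kovalev and Richtárik [18]. Kovalev and Borodich [12] treated general bilinear coupling, and Li and Grigas [13] attained the optimal order with single-loop methods. In these results the (1,1) operator is a gradient, and the upper and lower bounds agree only up to constant factors in the iteration count. Chen and Wei [8] obtained accelerated rates from the splitting $A=H+S$ without inverting $H$. Ozaslan, Georgiou and Jovanović [17] designed methods for equality constrained minimization by Nevanlinna–Pick interpolation. Briceño-Arias and Roldán [6] found the sharp rate of an optimally shifted Peaceman–Rachford method for a sum of two convex functions.

Here we answer both questions for the class of systems satisfying

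$$h_1I\le H\le h_2I,\qquad \|S\|\le\sigma,\qquad c_1Q\le BB^*\le c_2Q.\tag{1.2}$$

The constants $0<h_1\le h_2$, $\sigma\ge0$, $0<c_1\le c_2$ and the Hermitian positive definite matrix $Q$ are given. We exclude throughout the case $h_1=h_2$, $\sigma=0$, in which $A$ is a known multiple of $I$. Put

$$\phi=\frac{\sigma+\sqrt{\sigma^2+h_1h_2}}{h_1}>1,\qquad \gamma=\sqrt{\frac{c_2}{c_1}},\qquad \chi=\phi\gamma,\qquad \rho=\frac{\chi-1}{\chi+1}.\tag{1.3}$$

Among algorithms that access $B$ only through products, the best worst-case convergence factor per product with $B^*$ is exactly $\rho$, the worst case being taken over systems of all sizes. It is attained by a stationary iteration that only multiplies by $H$ and $S$, once each per step. In this sense nothing is gained by HSS sweeps, exact solves with $A$, variable parameters or Krylov acceleration. To our knowledge, neither this optimal factor nor a method attaining it has appeared in the literature.

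Section 2 gives the iteration and its convergence analysis. Section 3 proves the matching lower bound, together with a second one that counts operations with $H$ and $S$. Section 4 contains examples and closing comments.

## 2. An HSS-like Iteration without Shifted Solves

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_M^2=x^*Mx$. Define

$$\mu=h_1-\frac\sigma\phi,\qquad L=h_2+\sigma\phi,\qquad \delta=\frac1\mu-\frac1L,\qquad r=\frac\phi\gamma,\qquad \omega=\frac{1-r}{1+r}.$$

Since $h_1\phi^2-2\sigma\phi-h_2=0$ and $\chi^{-1}\le r\le\chi$, we have

$$L=\phi^2\mu>\mu>0,\qquad |\omega|\le\rho.\tag{2.1}$$

The weights

$$\theta_1=\frac{h_2-h_1}{L-\mu},\qquad \theta_2=\frac{\sigma(\phi+\phi^{-1})}{L-\mu}$$

are nonnegative and sum to one. The two parts of $A$ enter through

$$T_1=\frac{(h_1+h_2)I-2H}{h_2-h_1},\qquad T_2=\frac{(\gamma^2-1)I-2\gamma S/\sigma}{\gamma^2+1}.\tag{2.2}$$

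By (1.2), both matrices are normal and have norm at most one. Set $\omega_1=\omega$ and $\omega_2=-\omega$. The index $j$ runs over $\{1,2\}$; if $\theta_j=0$, everything carrying that index is omitted.

The iteration starts from

$$\xi_0^{(j)}=v_0^{(j)}=0,\qquad z_0=0,\qquad y_0=\frac1{c_1}Q^{-1}\Big(\frac L\chi\,g+\frac{1+r}{\chi+1}\,Bf\Big).\tag{2.3}$$

With the abbreviation $v_k=\sum_j\theta_jv_k^{(j)}$, it computes for $k=0,1,\dots$

$$u_{k+1}=\rho v_k+(1-\rho)\delta\,(f-B^*y_k),\tag{2.4a}$$

$$u_{k+1}^{(j)}=u_{k+1}+\omega\,(v_k^{(j)}-v_k),\tag{2.4b}$$

$$\xi_{k+1}^{(j)}=u_{k+1}^{(j)}-\omega_jT_j^*\xi_k^{(j)},\qquad v_{k+1}^{(j)}=T_j\xi_{k+1}^{(j)}+\omega_j\xi_k^{(j)},\tag{2.4c}$$

$$z_{k+1}=\rho z_k+(1-\rho)y_k,\tag{2.4d}$$

$$w_{k+1}=\tfrac12(u_{k+1}+v_{k+1})+\tfrac1L(f-B^*z_{k+1}),\tag{2.4e}$$

$$y_{k+1}=\rho y_k+(1-\rho)\Big(z_{k+1}+\frac L{c_1}Q^{-1}(g+Bw_{k+1})\Big).\tag{2.4f}$$

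The approximation to $y_\star$ is $y_k$, and the approximation to $x_\star$ is

$$x_k=\frac L{L-\mu}\cdot\frac{u_k-\omega v_k}{1-\omega},\qquad k\ge1.\tag{2.5}$$

**Remark 2.1.** The only new products in a step are $H\xi_{k+1}^{(1)}$, $S\xi_{k+1}^{(2)}$, $B^*y_k$ and $Bw_{k+1}$, and the first two can be formed in parallel. Indeed, $T_j^*\xi_k^{(j)}$ is available from the previous step because $H^*=H$ and $S^*=-S$, while $B^*z_{k+1}$ is updated by (2.4d). The only solve is with $Q$.

The first formula in (2.4c) is a single Richardson step for a system with the matrix $I+\omega_jT_j^*$, which is a shifted multiple of $H$ or $S$. The second formula makes this crude inner step satisfy an exact energy identity.

Several ingredients are borrowed. The pair (2.4c) is a matrix all-pass filter, and building a stable recursion from energy-preserving sections is the principle of wave digital filters [10]. A primal correction before the multiplier update, as in (2.4e), occurs in [3, 13]. Our analysis moves the constants $\mu$ and $1/L$ between the blocks in the spirit of [6], and completes a contraction to a matrix with orthonormal rows as in [16].

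For the analysis we may take $Q=I$, after replacing $B,g,y,z$ by $Q^{-1/2}B$, $Q^{-1/2}g$, $Q^{1/2}y$, $Q^{1/2}z$. We need three lemmas.

**Lemma 2.1.** *Let $\bar x=(1-\mu/L)x_\star$ and*

$$E_1=\frac{H-h_1I}{h_2-h_1},\qquad E_2=\frac{I+\phi S/\sigma}{\phi^2+1}.$$

*The recursion (2.4) has a stationary solution in which $y=z=y_\star$, $w=x_\star$ and*

$$u_\star^{(j)}=(I-E_j+rE_j)\bar x,\qquad v_\star^{(j)}=(I-E_j-rE_j)\bar x,\qquad u_\star=\sum_j\theta_ju_\star^{(j)}.\tag{2.6}$$

*At this solution, formula (2.5) returns $x_\star$.*

*Proof.* We first show that there are numbers $a_j>0$ with

$$I+\omega_jT_j^*=a_j(I-E_j+rE_j),\qquad T_j+\omega_jI=a_j(I-E_j-rE_j).\tag{2.7}$$

For $j=1$ this holds with $a_1=1+\omega$, because $T_1=I-2E_1$ and $1-\omega=r(1+\omega)$. For $j=2$, put

$$F_+=(\chi+1)I+(\phi-\gamma)S/\sigma,\qquad F_-=(\chi-1)I-(\phi+\gamma)S/\sigma.$$

Substituting $\omega=(\gamma-\phi)/(\gamma+\phi)$ gives

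$$I-\omega T_2^*=\frac{2\gamma F_+}{(\gamma+\phi)(\gamma^2+1)},\qquad T_2-\omega I=\frac{2\gamma F_-}{(\gamma+\phi)(\gamma^2+1)},\qquad I-E_2\pm rE_2=\frac{rF_\pm}{\phi^2+1}.$$

This proves (2.7). Hence (2.4c) holds with $\xi_\star^{(j)}=\bar x/a_j$.

Next, (2.6) gives

$$u_\star^{(j)}-\omega v_\star^{(j)}=(1-\omega)\bar x.\tag{2.8}$$

The same equation holds for the averages $u_\star,v_\star$. This yields (2.4b) and the assertion about (2.5).

Finally, $\sum_j\theta_jE_j=(A-\mu I)/(L-\mu)$ and $r\mu/L=1/\chi$, so

$$u_\star=\Big(1-\frac1\chi\Big)x_\star-\frac{1-r}LAx_\star,\qquad v_\star=\Big(1+\frac1\chi\Big)x_\star-\frac{1+r}LAx_\star.\tag{2.9}$$

Using $1+\rho=\chi(1-\rho)$ and $r\chi=\phi^2$, we obtain

$$u_\star-\rho v_\star=(1-\rho)\delta Ax_\star,\qquad \tfrac12(u_\star+v_\star)=x_\star-\tfrac1LAx_\star.$$

By (1.1), these are (2.4a) and (2.4e). Equations (2.4d) and (2.4f) hold because $z=y_\star$ and $g+Bx_\star=0$. □

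In the rest of this section a tilde denotes the difference between an iterate and its stationary value. These differences satisfy (2.4) with $f=0$ and $g=0$. Define the nonnegative quantities

$$D_j(\xi)=\|\xi\|^2-\|T_j\xi\|^2,\qquad W_k=\sum_j\theta_j\Big(\|\tilde v_k^{(j)}-\tilde v_k\|^2+D_j(\tilde\xi_k^{(j)})\Big).$$

**Lemma 2.2.** *For arbitrary starting vectors,*

$$\|\tilde v_{k+1}\|^2+W_{k+1}=\|\tilde u_{k+1}\|^2+\omega^2W_k.\tag{2.10}$$

*For the starting vectors (2.3), $\|\tilde v_0\|^2+W_0\le\delta\|x_\star\|_H^2$.*

*Proof.* Suppose $u=\xi'+\omega_jT_j^*\xi$ and $v=T_j\xi'+\omega_j\xi$. The cross terms in $\|u\|^2$ and $\|v\|^2$ are equal, and $\|T_j^*\xi\|=\|T_j\xi\|$ because $T_j$ is normal. Therefore

$$\|v\|^2+D_j(\xi')=\|u\|^2+\omega^2D_j(\xi).\tag{2.11}$$

Apply this to the errors in (2.4c), multiply by $\theta_j$ and sum. The left side becomes $\|\tilde v_{k+1}\|^2+W_{k+1}$. On the right side, (2.4b) gives

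$$\sum_j\theta_j\|\tilde u_{k+1}^{(j)}\|^2=\|\tilde u_{k+1}\|^2+\omega^2\sum_j\theta_j\|\tilde v_k^{(j)}-\tilde v_k\|^2.$$

This proves (2.10).

For the start (2.3), the errors in $v^{(j)}$ and $\xi^{(j)}$ are the negatives of the stationary values. Applying (2.11) to the stationary solution, and then (2.6) and (2.8), we find

$$\begin{aligned}\|v_\star^{(j)}\|^2+D_j(\xi_\star^{(j)})&=\frac{\|u_\star^{(j)}\|^2-\omega^2\|v_\star^{(j)}\|^2}{1-\omega^2}=\frac{\operatorname{Re}\,\bar x^*(u_\star^{(j)}+\omega v_\star^{(j)})}{1+\omega}\\&=\operatorname{Re}\,\bar x^*(I-E_j+r^2E_j)\bar x.\end{aligned}$$

The weighted sum of these identities is

$$\|\tilde v_0\|^2+W_0=\delta\,x_\star^*\Big[\mu\Big(I-\frac HL\Big)+\frac{H-\mu I}{\gamma^2}\Big]x_\star.$$

The matrix in brackets is at most $H$, since $H\ge\mu I$ and $\gamma\ge1$. □

To treat the remaining equations, put $\lambda=c_1/L$ and $K=(BB^*-c_1I)/L\ge0$, and define

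$$U_k=\begin{bmatrix}\delta^{-1/2}\tilde u_k\\-K^{1/2}\tilde z_k\end{bmatrix},\qquad V_k=\begin{bmatrix}\delta^{-1/2}\tilde v_k\\-K^{1/2}\tilde z_k\end{bmatrix},\qquad Y_k=\lambda^{1/2}\tilde y_k,$$

$$G=\frac{1-\rho}{2\sqrt{\rho\lambda}}\begin{bmatrix}\delta^{1/2}B&K^{1/2}\end{bmatrix}.$$

Since $4\rho/(1-\rho)^2=\chi^2-1$ and $\chi^2\lambda=c_2/\mu$, we have

$$I-GG^*=\frac{c_2I-BB^*}{\mu\lambda(\chi^2-1)}\ge0.\tag{2.12}$$

Let $\Delta=(I-GG^*)^{1/2}$.

**Lemma 2.3.** *Suppose that*

$$Y_k=\sqrt\rho\,(GV_k+\Delta p_k)\tag{2.13}$$

*holds for $k=0$ and some $p_0\in\mathbb C^m$. Then there are vectors $p_1,p_2,\dots$ such that, for all $k\ge0$, (2.13) holds and*

$$\|U_{k+1}\|^2+\|p_{k+1}\|^2=\rho^2\big(\|V_k\|^2+\|p_k\|^2\big).\tag{2.14}$$

*For the starting vectors (2.3), such a $p_0$ exists with $\|p_0\|^2\le\lambda\|y_\star\|^2$.*

*Proof.* After elimination of $w_{k+1}$, equations (2.4a) and (2.4d)–(2.4f) give

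$$U_{k+1}=\rho V_k-2\sqrt\rho\,G^*Y_k,\qquad Y_{k+1}=\rho Y_k+\sqrt\rho\,G(U_{k+1}+V_{k+1}).\tag{2.15}$$

The matrix $\mathcal G=[\,G\ \ \Delta\,]$ satisfies $\mathcal G\mathcal G^*=I$, so $I-2\mathcal G^*\mathcal G$ is unitary. Assume (2.13) for some $k$, and set $p_{k+1}=2\sqrt\rho\,\Delta Y_k-\rho p_k$. Then

$$\begin{bmatrix}U_{k+1}\\-p_{k+1}\end{bmatrix}=\rho\,(I-2\mathcal G^*\mathcal G)\begin{bmatrix}V_k\\p_k\end{bmatrix},$$

which gives (2.14). Multiplication by $\mathcal G$ gives $GU_{k+1}-\Delta p_{k+1}=-\sqrt\rho\,Y_k$. Inserting this in the second equation of (2.15) proves (2.13) for $k+1$.

For the start (2.3), the identity $(1-\rho)/2=1/(\chi+1)$ yields

$$\sqrt\lambda\,(Y_0-\sqrt\rho\,GV_0)=\lambda(y_0-y_\star)+\frac{Bv_\star-Ky_\star}{\chi+1}.$$

By (2.9), (1.1) and (2.3),

$$Bv_\star=-\frac{\chi+1}\chi\,g-\frac{1+r}L(Bf-BB^*y_\star)=-(\chi+1)\lambda y_0+\frac{1+r}LBB^*y_\star.$$

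Thus $y_0$ cancels. With $r/L=1/(\chi\mu)$ and (2.12), we obtain

$$\sqrt\lambda\,(Y_0-\sqrt\rho\,GV_0)=\frac1{\chi+1}\Big(\frac{BB^*}{\chi\mu}-\chi\lambda I\Big)y_\star=-\frac{2\rho\lambda}{1+\rho}\,\Delta^2y_\star.$$

We may therefore take $p_0=-\frac{2\sqrt{\rho\lambda}}{1+\rho}\Delta y_\star$. The bound follows from $2\sqrt\rho\le1+\rho$ and $\|\Delta\|\le1$. □

**Theorem 2.1.** *Let the system (1.1) satisfy (1.2), and put*

$$R^2=\|x_\star\|_H^2+\frac1L\|B^*y_\star\|^2.$$

*Then the iteration (2.3)–(2.5) satisfies, for every $k\ge1$,*

$$\|x_k-x_\star\|\le\frac{\max\{\phi,\gamma\}}{\sqrt{L-\mu}}\,R\,\rho^k,\qquad \|y_k-y_\star\|_Q\le\sqrt{\frac L{c_1}}\,R\,\rho^{k+1/2}.\tag{2.16}$$

*Moreover, the iteration matrix of (2.4) has spectral radius at most $\rho$.*

*Proof.* Let $\mathcal E_k=\|V_k\|^2+\|p_k\|^2+W_k/\delta$. The vectors $U_{k+1}$ and $V_{k+1}$ have the same second block. Hence (2.10), (2.14) and (2.1) give

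$$\mathcal E_{k+1}=\|U_{k+1}\|^2+\|p_{k+1}\|^2+\frac{\omega^2}\delta W_k=\rho^2\mathcal E_k-\frac{\rho^2-\omega^2}\delta W_k\le\rho^2\mathcal E_k.\tag{2.17}$$

The estimates for the starting vectors in Lemmas 2.2 and 2.3 show that

$$\mathcal E_0\le\|x_\star\|_H^2+y_\star^*Ky_\star+\lambda\|y_\star\|^2=R^2.$$

By (2.13) and $\|\mathcal G\|=1$, we have $\|Y_k\|^2\le\rho\,\mathcal E_k\le\rho^{2k+1}R^2$. This is the bound for $y_k$.

By (2.14) and (2.17), both $\|\tilde u_k\|$ and $\|\tilde v_k\|$ are at most $\sqrt\delta\,R\rho^k$. The bound for $x_k$ now follows from (2.5) and Lemma 2.1, because

$$\frac{1+|\omega|}{1-\omega}=\frac{\max\{\phi,\gamma\}}\phi,\qquad \frac{L\sqrt\delta}{L-\mu}=\frac\phi{\sqrt{L-\mu}}.$$

For the last assertion, suppose first that $BB^*<c_2I$. Then $\Delta$ is invertible, so $p_0$ exists and (2.17) holds for arbitrary starting vectors. Consequently $\tilde u_k^{(j)}$, $\tilde v_k^{(j)}$ and $\tilde y_k$ are $O(\rho^k)$. By (2.4c), (2.4d) and $|\omega|\le\rho$, the errors $\tilde\xi_k^{(j)}$ and $\tilde z_k$ are $O(k\rho^k)$. The spectral radius is therefore at most $\rho$. In general, replace $c_2$ by $c_2+\varepsilon$ and let $\varepsilon\downarrow0$. Both the iteration matrix and $\rho$ depend continuously on $c_2$. □

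**Remark 2.2.** Let $P$ be Hermitian positive definite, and suppose that

$$h_1P\le H\le h_2P,\qquad \|P^{-1/2}SP^{-1/2}\|\le\sigma,\qquad c_1Q\le BP^{-1}B^*\le c_2Q.$$

Theorem 2.1 then applies to $P^{-1/2}AP^{-1/2}$ and $BP^{-1/2}$. In the original variables, one writes out (2.3)–(2.4) in terms of $H,S,B^*,f$ and replaces these by $P^{-1}H$, $P^{-1}S$, $P^{-1}B^*$, $P^{-1}f$. A step needs three solves with $P$, or two if $h_1=h_2$ or $\sigma=0$.

## 3. Limits of Krylov Subspace and Other Acceleration

We now show that the factor $\rho$ cannot be reduced. No linearity or subspace condition is imposed on the competing algorithms. Each query, and the output $(\hat x,\hat y)$, may be any measurable function of the given data, the earlier answers and an independent random seed. A *round* is a finite set of queries, all chosen before any of them is answered. Counting rounds allows for block methods.

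The hard systems have geometrically decaying solutions, as in the classical lower bounds [15] and in [13, 18]. Rotation invariance is a standard tool against randomized algorithms; see [7, 19] and the references there. We give a direct argument that loses nothing in the exponent.

Let $J$ be a real orthogonal $m\times m$ matrix, let $e\in\mathbb R^m$ be a fixed unit vector, and take $n=2m$, $Q=I$ and

$$A=\begin{bmatrix}h_2I&\sigma I\\-\sigma I&h_1I\end{bmatrix},\qquad B^*=\frac12\begin{bmatrix}\sqrt{c_1}\,(J+I)\\\sqrt{c_2}\,(J-I)\end{bmatrix},\qquad f=\frac12\begin{bmatrix}\sqrt{c_1}\,e\\-\sqrt{c_2}\,e\end{bmatrix},\qquad g=\frac{c_1\chi}{2L}\,e.\tag{3.1}$$

Only $B$ depends on $J$.

**Lemma 3.1.** *The system (3.1) satisfies (1.2). With $\psi=(I-\rho J)^{-1}e$, its solution is*

$$x_\star=-\frac{\sqrt{c_1}(1+\rho)}{2L}\begin{bmatrix}J\psi\\\phi J\psi\end{bmatrix},\qquad y_\star=\psi.$$

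*Proof.* The bounds on $H$ and $S$ are clear. We have $BB^*=c_1M+c_2(I-M)$, where $M=(2I+J+J^T)/4$ lies between $0$ and $I$. This gives the third bound in (1.2).

From $\psi=e+\rho J\psi$, $\gamma(1-\rho)=(1+\rho)/\phi$ and $h_1\phi-\sigma=L/\phi$, we get

$$B^*\psi=f+\frac{\sqrt{c_1}(1+\rho)}2\begin{bmatrix}J\psi\\\phi^{-1}J\psi\end{bmatrix},\qquad A\begin{bmatrix}J\psi\\\phi J\psi\end{bmatrix}=L\begin{bmatrix}J\psi\\\phi^{-1}J\psi\end{bmatrix}.$$

Hence $Ax_\star+B^*y_\star=f$. Also,

$$-Bx_\star=\frac{c_1(1+\rho)}{4L}\big[(I+J)+\chi(I-J)\big]\psi=\frac{c_1\chi}{2L}(I-\rho J)\psi=g.\qquad\square$$

**Lemma 3.2.** *Fix integers $k,q\ge0$ and numbers $\rho,\varepsilon\in(0,1)$. Let $J$ be Haar distributed on the orthogonal group of order $m$, and let $\psi=(I-\rho J)^{-1}e$. Suppose that a deterministic procedure forms at most $q$ products of real vectors with $J$ or $J^T$, those with $J$ in at most $k$ rounds, and returns a subspace $\mathcal W\subset\mathbb R^m$ of dimension at most three. If $m\ge m_0(k,q,\rho,\varepsilon)$, then with probability at least $1-\varepsilon$,*

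$$\operatorname{dist}(J\psi,\mathcal W)\ge(1-\varepsilon)\rho^k\|\psi\|,\qquad \operatorname{dist}(\psi,\mathcal W)\ge(1-\varepsilon)\rho^{k+1}\|\psi\|.$$

*Proof.* Put $e_i=J^ie$ and fix $l>k$. We extend the procedure as follows. Append empty rounds until there are exactly $k$ rounds of products with $J$. Add a round $k+1$ that queries a basis of $\mathcal W$, and empty rounds $k+2,\dots,l$. Finally, add the query $e_{i-1}$ to round $i$, so that $e_i$ becomes known in that round. The original procedure ignores the extra answers.

At any time, the answers received specify $J$ on a subspace $\mathcal U$, spanned by the queries to $J$ and the answers from $J^T$. Its dimension is at most $d=q+l+3$. By invariance of Haar measure and induction over the queries, the restriction $J:\mathcal U^\perp\to(J\mathcal U)^\perp$ is a uniformly distributed isometry, conditionally on the past.

Let $\Pi_{\mathcal U}$ be the orthogonal projector onto $\mathcal U$, and put $\eta=\sqrt{d/(m-d)}$. If a unit vector is uniformly distributed in a subspace of dimension at least $m-d$, its projection onto a fixed subspace of dimension at most $d$ has expected norm at most $\eta$. We follow the quantity $\|\Pi_{\mathcal U}e_i\|$, where $i$ is the number of completed rounds. Initially it is zero.

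A query $a\mapsto J^Ta$ either leaves $\mathcal U$ unchanged or adds the direction $J^T(I-\Pi_{J\mathcal U})a$. This direction is conditionally uniform in $\mathcal U^\perp$, while $e_i$ is already known. The quantity therefore grows by at most $\eta$ in conditional expectation.

Now consider round $i$, and let $\mathcal U$ and $\mathcal U_i$ be the subspaces just before and just after it. The subspace $\mathcal U_i$ is determined before the answers arrive. We have

$$\|\Pi_{\mathcal U_i}e_i\|\le\|\Pi_{\mathcal U}e_{i-1}\|+\|\Pi_{\mathcal U_i}J(I-\Pi_{\mathcal U})e_{i-1}\|,$$

and the last term has conditional expectation at most $\eta$.

There are at most $q+l$ events of these two kinds. Consequently

$$\mathbb E\,\|\Pi_{\mathcal U_i}e_i\|\le(q+l)\eta,\qquad 1\le i\le l.$$

The subspace $\mathcal U_i$ contains $e_0,\dots,e_{i-1}$, and for $i>k$ it contains $\mathcal W$. Since $l$ was arbitrary, as $m\to\infty$ we have $e_i^Te_{i'}\to0$ for fixed $i\ne i'$, and $\|\Pi_{\mathcal W}e_i\|\to0$ for fixed $i>k$. These limits hold in probability, uniformly over all procedures.

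Let $\zeta=\sum_{i>k}\rho^ie_i=\rho^{k+1}J^{k+1}\psi$, so that $\|\zeta\|=\rho^{k+1}\|\psi\|$. The series for $\zeta$ and for $\psi=\sum_{i\ge0}\rho^ie_i$ converge uniformly in $m$ and $J$. Hence, in the same sense,

$$\|\psi\|^2\to\frac1{1-\rho^2},\qquad \zeta^T\psi\to\frac{\rho^{2k+2}}{1-\rho^2},\qquad \zeta^TJ\psi\to\frac{\rho^{2k+1}}{1-\rho^2},\qquad \|\Pi_{\mathcal W}\zeta\|\to0.$$

For every vector $a$,

$$\operatorname{dist}(a,\mathcal W)\,\|\zeta\|\ge\zeta^Ta-\|\Pi_{\mathcal W}\zeta\|\,\|a\|.$$

Taking $a=J\psi$ and $a=\psi$ completes the proof. □

**Theorem 3.1.** *Fix the constants in (1.2), integers $k,q\ge0$ and $\varepsilon\in(0,1)$. The following holds for all sufficiently large $m$ and $n=2m$. Let an algorithm be given $H,S,Q,f,g$ explicitly. Suppose that it accesses $B$ only through at most $q$ products with $B$ or $B^*$, those with $B^*$ in at most $k$ rounds. Then there is a real system satisfying (1.2), with $Q=I$ and $x_\star,y_\star\ne0$, on which*

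$$\|\hat x-x_\star\|\ge(1-\varepsilon)\rho^k\|x_\star\|,\qquad \|\hat y-y_\star\|\ge(1-\varepsilon)\rho^{k+1}\|y_\star\|\tag{3.2}$$

*with probability at least $1-\varepsilon$.*

*Proof.* Run the algorithm on (3.1) with Haar distributed $J$, and fix its random seed. The explicit data do not depend on $J$. On separating real and imaginary parts, a product with $B^*$ can be formed from two products with $J$, and a product with $B$ from two products with $J^T$.

Let $\mathcal W$ be spanned by the real parts of $\hat y$ and of the two blocks of $\hat x$. By Lemma 3.1, $y_\star=\psi$ and both blocks of $x_\star$ are real multiples of $J\psi$. Lemma 3.2, with $2q$ in place of $q$, gives (3.2) with probability at least $1-\varepsilon$ over $J$. This holds for every seed. By Fubini's theorem, for some fixed $J$ the probability over the seed is at least $1-\varepsilon$. □

Let $\mathrm{err}_k$ be the minimax expected relative error in the norm $(\|x\|^2+\|y\|_Q^2)^{1/2}$. Here the infimum is over algorithms that are given $H,S,Q,f,g$ and use at most $k$ products with $B^*$ and $k+1$ with $B$. The supremum is over systems of all sizes that satisfy (1.2) and have a nonzero solution.

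**Corollary 3.1.** *There is a constant $C$, depending only on $h_1,h_2,\sigma,c_1,c_2$, such that*

$$\rho^{k+1}\le\mathrm{err}_k\le C\rho^k,\qquad k\ge1.$$

*The iteration (2.3)–(2.5) achieves the upper bound.*

*Proof.* The lower bound follows from Theorem 3.1 as $\varepsilon\to0$. The upper bound follows from Theorem 2.1, Remark 2.1 and $R^2\le h_2\|x_\star\|^2+(c_2/L)\|y_\star\|_Q^2$. □

Thus the number of steps needed for a prescribed worst-case accuracy exceeds the least possible number by at most a constant, which does not depend on the accuracy.

One may instead regard the work with $B$ as free and count the work with $A$. Call an *HSS operation* the application to a vector of any finite product of matrices $\alpha I+\beta H+\beta'S$ and inverses of nonsingular matrices of this form. The scalars may differ from factor to factor. A product with $H$ or $S$, an application of the HSS preconditioner and an exact solve with $A$ are each one such operation.

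**Theorem 3.2.** *Fix $h_1,h_2,\sigma$, integers $k,q\ge0$ and $\varepsilon\in(0,1)$, and put $\rho_1=(\phi-1)/(\phi+1)$. The following holds for all sufficiently large $m$ and $n=2m$. Let an algorithm be given $B,f,g$ explicitly. Suppose that it accesses $A$ only through at most $q$ HSS operations, in at most $k$ rounds. Then there is a real system with $h_1I\le H\le h_2I$, $\|S\|\le\sigma$, $B=[\,I\ \ 0\,]$ and $x_\star,y_\star\ne0$, on which*

$$\|\hat x-x_\star\|\ge(1-\varepsilon)\rho_1^{k+1}\|x_\star\|,\qquad \|\hat y-y_\star\|\ge(1-\varepsilon)\rho_1^{k+1}\|y_\star\|$$

*with probability at least $1-\varepsilon$. Conversely, for every $B$ of full row rank, the iteration (2.3)–(2.5) with $Q=BB^*$ and $c_1=c_2=1$ uses one round per step and satisfies (2.16) with $\rho=\rho_1$.*

*Proof.* Take (3.1) with $c_1=c_2=1$, so that $\rho=\rho_1$, and let

$$\Omega=\frac12\begin{bmatrix}J+I&J-I\\J-I&J+I\end{bmatrix}.$$

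This matrix is orthogonal, and $B\Omega=[\,I\ \ 0\,]$, $\Omega^Tf=f$. After the change of unknown $x\mapsto\Omega^Tx$, only the (1,1) block $\Omega^TA\Omega$ depends on $J$.

An HSS operation for the new system has the form $\Omega^T\Phi\Omega$, where $\Phi$ is the corresponding operation for the known matrix $A$. A round of such operations can therefore be simulated by one round of products with $J$, followed by products with $J^T$. The argument for Theorem 3.1 gives the bound for $\hat y$. One further round produces $\Omega\hat x$, so the same argument with $k+1$ rounds gives the bound for $\hat x$. We use $\varepsilon/2$ in both applications of Lemma 3.2 before fixing $J$. The converse follows from Theorem 2.1 and Remark 2.1. □

**Remark 3.1.** For fixed $h_1,h_2$ we have $\rho_1\to1$ as $\sigma\to\infty$. The bound of [1], which is independent of $S$, therefore has no counterpart for (1.1) among methods that access $A$ only through HSS operations and use a bounded number of rounds per step.

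## 4. Examples

The comparisons in this section are analytical; no machine experiments are reported.

**Example 4.1.** Formula (1.3) contains three classical convergence factors.

| Case | Factor $\rho$ | Classical occurrence |
|---|---|---|
| $\sigma=0$, $\gamma=1$ | $\dfrac{\sqrt{h_2}-\sqrt{h_1}}{\sqrt{h_2}+\sqrt{h_1}}$ | optimized HSS bound [1] |
| $\sigma=0$ | $\dfrac{\sqrt{h_2c_2}-\sqrt{h_1c_1}}{\sqrt{h_2c_2}+\sqrt{h_1c_1}}$ | optimal GSOR [2] for the spectral interval $[c_1/h_2,\,c_2/h_1]$ |
| $h_1=h_2=1$, $\gamma=1$ | $\dfrac{\sigma}{1+\sqrt{1+\sigma^2}}$ | Widlund's method for $I+S$ [20] |

GSOR solves a system with $A$ in every step. The iteration (2.4) guarantees the same factor with one product by $A$.

**Example 4.2.** Consider a conforming, inf-sup stable discretization of the Oseen problem with homogeneous Dirichlet conditions, mean-zero pressures and a skew-symmetric convection form. Then $A=\nu P+S$, where $\nu$ is the viscosity and $P$ is the discrete vector Laplacian. Let $Q$ be the pressure mass matrix. For a bounded wind there are mesh-independent constants $\sigma$ and $\beta>0$ with

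$$\|P^{-1/2}SP^{-1/2}\|\le\sigma,\qquad \beta^2Q\le BP^{-1}B^*\le Q.$$

Remark 2.2 applies with $h_1=h_2=\nu$ and gives

$$\chi=\frac{\sigma+\sqrt{\sigma^2+\nu^2}}{\nu\beta},\qquad \rho=1-\frac{\beta\nu}\sigma+O(\nu^2)\quad(\nu\to0,\ \sigma>0).$$

Each step needs two vector Poisson solves and one mass matrix solve. No convection–diffusion problem is solved.

**Example 4.3.** Exact solves with $A$, accelerated by full GMRES on the Schur complement, can be much slower than (2.4). Let $h_1=h_2=c_1=c_2=1$, $Q=I$ and $\sigma>0$. The convex hull of the arc $\{(1+\mathrm is)^{-1}:|s|\le\sigma\}$ is

$$\Big\{t\in\mathbb C:\ |t-\tfrac12|\le\tfrac12,\ \ \operatorname{Re}t\ge\frac1{1+\sigma^2}\Big\}.$$

It contains the circle with diameter $[(1+\sigma^2)^{-1},1]$. Let $c$ be the center of this circle. Its radius is $c\rho_0$, where $\rho_0=\sigma^2/(\sigma^2+2)$.

For $1\le j\le m$, write $t_j=c\,(1-\rho_0\exp(2\pi\mathrm ij/m))$ as a convex combination $\sum_{l=1}^3b_{jl}(1+\mathrm is_{jl})^{-1}$ with $|s_{jl}|\le\sigma$. Take $A=\operatorname{diag}(1+\mathrm is_{jl})$, of order $3m$. Let row $j$ of $B$ have the entries $\sqrt{b_{jl}}$ in the three corresponding columns and zeros elsewhere. Then (1.2) holds and $BA^{-1}B^*=\operatorname{diag}(t_j)$.

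Choose $f=0$ and $g=(1,\dots,1)^T$. A residual polynomial of degree $k<m$ can be written as $\sum_{i=0}^ka_i\big((1-t/c)/\rho_0\big)^i$ with $\sum_ia_i\rho_0^{-i}=1$. By discrete orthogonality and the Cauchy–Schwarz inequality, the squared relative residual from a zero initial guess is

$$\sum_{i=0}^k|a_i|^2\ge\Big(\sum_{i=0}^k\rho_0^{-2i}\Big)^{-1}\ge(1-\rho_0^2)\rho_0^{2k}.$$

The worst-case factor of this method is therefore at least $\rho_0$. For large $\sigma$, this means at least about $\tfrac12\sigma^2\ln10$ exact solves with $A$ per decimal digit, asymptotically. The iteration (2.4) needs about $\sigma\ln10$ steps per digit and solves no system at all.

The results have three limitations. The method requires the five constants in (1.2), although any valid bounds may be used. The optimality is a worst-case statement, so an adaptive method may be faster on a particular matrix, and methods that use the entries of both $A$ and $B$ lie outside both models. Finally, Theorems 3.1 and 3.2 treat the two kinds of work separately, and we have not determined the exact trade-off when both are limited and $c_1<c_2$.

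## References

[1] Z.-Z. Bai, G.H. Golub and M.K. Ng, Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems, *SIAM J. Matrix Anal. Appl.*, **24** (2003), 603–626.

[2] Z.-Z. Bai, B.N. Parlett and Z.-Q. Wang, On generalized successive overrelaxation methods for augmented linear systems, *Numer. Math.*, **102** (2005), 1–38.

[3] R.E. Bank, B.D. Welfert and H. Yserentant, A class of iterative methods for solving saddle point problems, *Numer. Math.*, **56** (1990), 645–666.

[4] M. Benzi, G.H. Golub and J. Liesen, Numerical solution of saddle point problems, *Acta Numer.*, **14** (2005), 1–137.

[5] J.H. Bramble, J.E. Pasciak and A.T. Vassilev, Uzawa type algorithms for nonsymmetric saddle point problems, *Math. Comput.*, **69** (2000), 667–689.

[6] L. Briceño-Arias and F. Roldán, Optimal leveraging of smoothness and strong convexity for Peaceman–Rachford splitting, arXiv:2601.12190, 2026.

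[7] C. Chen, E.N.W. Epperly, M.W. Mahoney, R.A. Meyer and J. Urschel, A new angle on matrix-vector complexity, arXiv:2611.31955, 2026.

[8] L. Chen and J. Wei, Accelerated gradient and skew-symmetric splitting methods for a class of monotone operator equations, arXiv:2303.09009, 2023.

[9] Y. Dou, A.-L. Yang and Y.-J. Wu, A new Uzawa-type iteration method for non-Hermitian saddle-point problems, *East Asian J. Appl. Math.*, **7** (2017), 211–226.

[10] A. Fettweis, Wave digital filters: theory and practice, *Proc. IEEE*, **74** (1986), 270–327.

[11] M.-Q. Jiang and Y. Cao, On local Hermitian and skew-Hermitian splitting iteration methods for generalized saddle point problems, *J. Comput. Appl. Math.*, **231** (2009), 973–982.

[12] D. Kovalev and E. Borodich, On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms, arXiv:2411.14601, 2024.

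[13] M. Li and P. Grigas, Direct spectral acceleration of first-order methods for saddle point problems with bilinear coupling, arXiv:2602.23727, 2026.

[14] Q. Liu, G. Chen and C. Song, Preconditioned HSS-like iterative method for saddle point problems, *J. Comput. Math.*, **32** (2014), 442–455.

[15] A.S. Nemirovsky and D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[16] D. O'Connor and L. Vandenberghe, On the equivalence of the primal-dual hybrid gradient method and Douglas–Rachford splitting, *Math. Program.*, **179** (2020), 85–108.

[17] I.K. Ozaslan, T.T. Georgiou and M.R. Jovanović, Automated algorithm design via Nevanlinna–Pick interpolation, arXiv:2509.21416, 2025.

[18] A. Salim, L. Condat, D. Kovalev and P. Richtárik, An optimal algorithm for strongly convex minimization under affine constraints, arXiv:2102.11079, 2021.

[19] M. Simchowitz, A. El Alaoui and B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, *Proc. 50th ACM Symposium on Theory of Computing*, 2018.

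[20] O. Widlund, A Lanczos method for a class of nonsymmetric systems of linear equations, *SIAM J. Numer. Anal.*, **15** (1978), 801–812.

[21] A.-L. Yang and Y.-J. Wu, The Uzawa–HSS method for saddle-point problems, *Appl. Math. Lett.*, **38** (2014), 38–42.
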